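# Four Support Vectors Suffice: The Limits of Sample Compression for Max-Margin Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support vector machine with $s$ support vectors among $m$ samples has test error about $s/m$, however large its feature space. Deep ReLU networks trained by gradient flow also have support vectors. This paper determines what their number guarantees. At every depth of two or more hidden layers, there are four fixed labeled points with the following property. Take any data set with distinct first coordinates and arbitrary labels, embed it affinely, and add the four points. Then every sufficiently wide *globally* max-margin network fits all the data and needs only those four support vectors. Such a network can therefore have chance-level test error. A width-independent guarantee exists exactly when there is one hidden layer or there are at most two support vectors. For $n$ neurons in $d$ hidden layers, the worst-case error of a gradient flow limit is shown to be of order $nsd\log(m)/m$, when $s$ is at most the width and $m$ is polynomial in the width. This exceeds, by a factor $d\log m$, the rate that Snyder and Vishwanath derived from an idealized max-margin assumption.

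## I. INTRODUCTION

Deep neural networks (DNNs) often generalize although they have far more parameters than training samples. Support vector machines (SVMs) do the same, and for them there is a classical explanation. The max-margin classifier can be rebuilt from its $s$ support vectors, so the other $m-s$ samples act as a test set [2], [3]. The resulting bound involves neither a dimension nor a norm.

Snyder and Vishwanath [1] proposed to explain deep learning in the same way. They assumed that a trained network is the max-margin linear classifier in its own space of path features, and proved a bound of about $ns/m$ for networks with $n$ neurons. They left open when training satisfies this assumption, and they expected that the factor $n$ could be improved.

The margin problem that training actually addresses has since been identified. Gradient flow converges in direction to a Karush–Kuhn–Tucker (KKT) point of margin maximization in *weight* space [4], [5]. Minimizing the loss with vanishing weight decay leads to a global solution of the same problem [6]. Its Lagrange multipliers define support vectors without any assumption. The question behind [1] can therefore be asked exactly: how well must a max-margin deep network generalize if it has few support vectors?

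The contributions of this paper are as follows.

1. We show that four fixed points can take over the role of support vectors from an essentially arbitrary data set (Theorem 1). This holds for every global maximizer of the margin, so neither better optimization nor a tie-breaking rule prevents it. It rules out any bound in terms of $s$, depth and input dimension alone.
2. We locate the boundary of this phenomenon. Width can be removed from the bound if and only if there is one hidden layer or $s\le2$ (Theorem 2).
3. We prove a bound of order $nsd\log(m)/m$ for all KKT points. We also prove a matching lower bound for local maximizers of the margin and for limits of gradient flow (Theorem 3). In the worst case, few support vectors guarantee no more than weight matrices of low rank do.

## II. RELATED WORK

Sample compression bounds originate with Littlestone and Warmuth [2]. Their sharpest forms use stability: deleting a sample outside the compression set does not change the classifier [7], [8]. The bound of [1] uses a weaker property, namely that a set of support vectors is compatible with only finitely many network classifiers. Our results do not contradict that theorem, whose hypothesis is different. They show that both properties fail for margin maximization in weight space.

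The link between gradient descent and margins was established for linear models in [9] and for homogeneous networks in [4], [5]. The limits need not be even locally optimal [10], which is why we state lower bounds for local and global optima. The KKT equations have also been used to reconstruct training samples on the margin [11]. We study how much a network can store about the samples *off* the margin.

Another line of work studies the size of minimum-norm networks. Some optimal network always has width at most quadratic in the number of samples [12], [13]. With one hidden layer, trained neurons align with a bounded number of directions [15], [16], and the case $d=1$ of Theorem 2 uses that observation. Nonuniqueness of minimum-norm interpolants is known for univariate shallow networks with unpenalized biases [14]. Closest to our mechanism is the result of Jacot et al. [12] that the regularized loss depends on a hidden layer only through covariance matrices. We show that the freedom left by these covariances is present at global optima, and we measure its capacity. We know of no earlier lower bound on that capacity in terms of the number of support vectors.

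Several tools are borrowed. Layerwise counting of sign patterns and bit extraction come from [17], [18]. The rank bound for sums of per-sample gradients is standard; see [23]. Our upper bound is a direct combination of that rank bound with the counting argument. The lower bounds use the factorized form of the nuclear norm [20], a log-determinant bound on the weight norm related to [21], and layers built from Parseval frames [22]. Our attraction lemma localizes the finite-length argument of [5], using the method of [27].

## III. ON DEEP NETWORKS AS MAX-MARGIN CLASSIFIERS

### A. Notation and Setting

Let $\rho(t)=\max\{t,0\}$, applied coordinatewise. A network has $d$ hidden layers of width $\Omega$, hence $n=d\Omega$ neurons, and no biases. For weights $w=(A^{(d)},\dots,A^{(0)})$ put
$$h^0(x)=x,\qquad h^l(x)=\rho\big(A^{(l-1)}h^{l-1}(x)\big),\qquad \mathcal N(x,w)=A^{(d)}h^d(x).$$
Norms are Euclidean for vectors and Frobenius for matrices. The *margin* of $(x,y)$, with $y\in\{\pm1\}$, is $y\mathcal N(x,w)$. The risk $R_{\mathcal D}(w)$ is the probability under $\mathcal D$ of a nonpositive margin. In theorem statements, $c$ and $C$ are positive universal constants.

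### B. Network Support Vectors

The margin problem for a training set $S=\{(x^k,y^k)\}_{k=1}^m$ is
$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad y^k\mathcal N(x^k,w)\ge1\ \text{ for all }k.\tag{1}$$
A feasible $w$ is a *KKT point* if
$$w=\sum_k\alpha_ky^kg_k,\qquad g_k\in\partial_w\mathcal N(x^k,w),\qquad \alpha_k\ge0,\tag{2}$$
with $\alpha_k=0$ whenever sample $k$ has margin greater than one. Here $\partial$ is the Clarke subdifferential. As in [1], $w$ has *at most $s$ support vectors* if some such representation has at most $s$ nonzero coefficients. Copies of one sample can be merged in (2), since $\partial$ is convex.

Write $\mathrm{Glob}(S)$, $\mathrm{Loc}(S)$ and $\mathrm{KKT}(S)$ for the global minimizers, local minimizers and KKT points of (1). *Gradient flow* means $\dot w\in-\partial\mathcal L(w)$, where $\mathcal L(w)=\sum_k\exp(-y^k\mathcal N(x^k,w))$.

**Fact 1** ([4], [5]). $\mathrm{Loc}(S)\subseteq\mathrm{KKT}(S)$. If gradient flow reaches $\mathcal L<1$, then $\|w\|\to\infty$ and $w/\|w\|$ converges to the direction of a KKT point.

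We call that KKT point the *limit* of the flow.

**Lemma 1.** If (2) holds, then for $1\le l\le d+1$,
$$A^{(l-1)}=\sum_{k:\alpha_k\ne0}b^l_k\,h^{l-1}(x^k)^{\top}$$
for some vectors $b^l_k$. Moreover, $(b^l_k)_i=0$ if neuron $i$ of hidden layer $l$ has negative preactivation at $x^k$.

*Proof.* The output depends on $A^{(l-1)}$ only through $A^{(l-1)}h^{l-1}(x)$, and in a locally Lipschitz way. Where the gradient exists, its block therefore has the form $b\,h^{l-1}(x)^\top$ with $b$ locally bounded, and $b$ vanishes at neurons with negative preactivation. Taking limits at $w$ and convex combinations preserves these properties. ∎

### C. What the Support Vectors Leave Undetermined

Let $T\subseteq S$. A member of $\mathrm{KKT}(T)$, $\mathrm{Loc}(T)$ or $\mathrm{Glob}(T)$ that is feasible for $S$ belongs to the corresponding set for $S$, with support vectors in $T$. Comparing optimal values also gives
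$$\text{some }w\in\mathrm{Glob}(T)\text{ is feasible for }S\quad\Longrightarrow\quad\emptyset\ne\mathrm{Glob}(S)\subseteq\mathrm{Glob}(T).\tag{3}$$

A set of networks *shatters* a set of inputs if it realizes every labeling of them with positive margins. Let $V_{\rm KKT}(s,\Omega,d)$ be the largest number of inputs shattered by $\mathrm{KKT}(T)$, over all labeled sets $T$ of at most $s$ points in any input dimension. Define $V_{\rm Loc}$ and $V_{\rm Glob}$ in the same way, so that $V_{\rm Glob}\le V_{\rm Loc}\le V_{\rm KKT}$.

Shattered inputs can be rescaled until their margins exceed one. Thus $V$ counts the labels that can be memorized *without creating a support vector*. For an SVM this number is zero.

## IV. SAMPLE COMPRESSION BOUNDS AND THEIR LIMITS

The first theorem shows that a deep network can memorize a whole data set in this way (proof in Appendix C).

**Theorem 1.** For each $d\ge2$ there are a set $T$ of four labeled points in $\mathbb R^4$ and an injective affine map $\iota:[0,1]\to\mathbb R^4$ with the following property. For $f\ge1$, pad the points of $T$ with zeros to $\mathbb R^{f+3}$, and set $\iota(z)=(\iota(z_1),z_2,\dots,z_f)$.

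Let $(z^j,y^j)_{j=1}^N$ be any labeled points of $[0,1]^f$ with distinct first coordinates, and let $\Omega\ge\max\{N+4,20\}$. For all sufficiently large $\lambda$, the training set $S=T\cup\{(\lambda\iota(z^j),y^j)\}_{j=1}^N$ satisfies the following.

1. $\emptyset\ne\mathrm{Glob}(S)\subseteq\mathrm{Glob}(T)$. In particular, every globally max-margin network has at most four support vectors.
2. Some globally max-margin network has margin greater than one at all $N$ data points.
3. From a nonempty open set of initial weights, the limit of gradient flow has margin greater than one at all $N$ data points.

The four points do not depend on the data, the labels or the width. They need no exact symmetry either, since the proof applies to every sufficiently close quadruple.

**Corollary 1.** Let $d\ge2$, $\delta\in(0,1)$, $m>4\ln(8/\delta)$ and $\Omega\ge\max\{m,20\}$. There is a distribution $\mathcal D$ on $\mathbb R^4\times\{\pm1\}$ for which the following holds with probability at least $1-\delta$ over $S\sim\mathcal D^m$. The set $\mathrm{Glob}(S)$ is nonempty, and every $w\in\mathrm{Glob}(S)$ has at most four support vectors and
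$$R_{\mathcal D}(w)\ge\frac12-\frac{2\ln(8/\delta)}m.$$

*Proof.* Give each point of $T$ mass $\ln(8/\delta)/m$. Put the remaining mass on $(\lambda\iota(t),y)$, with $t$ uniform on $[0,1]$ and $y$ an independent fair sign. Every network then has at least the stated risk. All of $T$ appears in $S$ except with probability at most $\delta/2$, and in that case there are at most $m-4$ other samples. Their values of $t$ are almost surely distinct, so Theorem 1 applies once $\lambda$ exceeds an almost surely finite threshold. Choose $\lambda$ to exceed it except with probability $\delta/2$. ∎

A large $\lambda$ makes the data cheap to fit with any universal model. The content of Theorem 1 is that in a deep network they cost exactly nothing. The argument has two steps.

1. Suppose that a group of neurons has incoming weights $q_i$ and outgoing weights $Oq_i$, for one isometry $O$. Where all of them are active, the group computes $O(\sum_iq_iq_i^\top)x$, and its squared norm is $2\operatorname{tr}\sum_iq_iq_i^\top$. Both depend only on the second moment of the $q_i$. Elsewhere the group computes $O\sum_iq_i\rho(q_i\cdot x)$, which depends on each neuron separately.
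2. For two nearby points with opposite labels, a duality argument shows that some global optimum contains such a group, of rank two and with room to vary. One pair of points lets us store positive labels, and a second pair lets us store negative ones.

With one hidden layer the outgoing weights are scalars, so no rank-two group exists. The next theorem gives the exact boundary (proof in Appendix E).

**Theorem 2.** Each of $V_{\rm Glob}$, $V_{\rm Loc}$ and $V_{\rm KKT}$ is bounded independently of $\Omega$ if and only if $d=1$ or $s\le2$. More precisely,
$$V_{\rm KKT}(s,\Omega,1)\le C^s,\qquad V_{\rm KKT}(2,\Omega,d)\le C^d,$$
and $V_{\rm Glob}(3,\Omega,d)\ge\Omega-3$ for all $d\ge2$ and $\Omega\ge20$.

In general, then, the architecture must appear in the bound. The last theorem determines how (proofs in Appendices D and F).

**Theorem 3.**

(a) $V_{\rm KKT}(s,\Omega,d)\le Cnsd\ln(2n)$. For every $\mathcal D$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, the following holds for all $s$. Every $w\in\mathrm{KKT}(S)$ with at most $s$ support vectors satisfies
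$$R_{\mathcal D}(w)\le C\,\frac{nsd\ln m+\ln(1/\delta)}m.$$

(b) Let $d\ge8$ and $64\le s\le\Omega$. Then $V_{\rm Loc}(s,\Omega,d)\ge c\,nsd\ln\Omega$. For every $m\ge nsd\ln\Omega$ there is a noiseless distribution $\mathcal D$ such that, with probability at least $0.99$, some $w\in\mathrm{Loc}(S)$ has at most $s$ support vectors and
$$R_{\mathcal D}(w)\ge c\,\frac{nsd\ln\Omega}m.$$
On the same event, the limit of gradient flow has these two properties for a nonempty open set of initial weights.

The risk bounds agree up to a constant factor when $m$ is at most a fixed power of $\Omega$. For part (b), we build a local optimum whose first $d-1$ hidden layers act as the identity on the support vectors. On other inputs, the same layers run a program that stores about $ns$ numbers and reads about $d\ln\Omega$ bits from each.

Table I collects the results.

**TABLE I. Labels that can be memorized without new support vectors**

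| Model | Number of labels |
|---|---|
| SVM | $0$ |
| One hidden layer, any KKT point | at most $C^s$ |
| $s\le2$, any KKT point | at most $C^d$ |
| $d\ge2$, $s\ge3$, global optimum | at least $\Omega-3$ |
| Range of Theorem 3(b) with $d\le\Omega^{O(1)}$, local optimum | $\Theta(nsd\ln\Omega)$ |

### A. On Limitations and Further Research

These are worst-case results. The constructions have very small margin relative to the largest input norm. Some such feature is unavoidable, because norm-based bounds [19] apply to these networks too. The open sets of initial weights depend on the sample. They have positive Gaussian probability, but we do not show that this probability is large. The depth factor in Theorem 3(b) is proved for local optima and gradient flow limits, and its necessity for global optima remains open.

## V. CONCLUSION

The number of support vectors controls the test error of max-margin deep networks only together with the full size of the architecture. The worst-case sample complexity is of order $nsd$, up to a logarithm. From two hidden layers and three support vectors onward, a globally optimal network can store a number of labels proportional to its width without changing its norm or its support vectors. A sharper compression theory of deep learning must therefore use further information, such as the input distribution or the typical training trajectory.

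## VI. APPENDIX

Auxiliary symbols are local to each proof.

### A. Background

**Fact 2** (Warren's bound, as in [24]). If $M\ge P$, then $M$ polynomials of degree at most $D$ in $P$ real variables realize at most $(8eDM/P)^P$ sign vectors in $\{-,0,+\}^M$.

**Fact 3** ([25]). Suppose that a family of events has at most $\Gamma$ traces on any $2m$ points, and that $\varepsilon m\ge8$. The probability that $m$ independent samples all miss some member of probability greater than $\varepsilon$ is at most $2\Gamma2^{-\varepsilon m/2}$.

**Fact 4** ([12]). The least value of $\|w\|^2$ needed to produce prescribed outputs on $k$ inputs is the same for all widths $\Omega\ge k(k+1)$.

**Fact 5** ([26]). Let $\gamma$ be locally Lipschitz and semialgebraic, and let $\theta(t)$ be absolutely continuous. For almost every $t$, $\frac d{dt}\gamma(\theta(t))=g\cdot\dot\theta(t)$ for all $g\in\partial\gamma(\theta(t))$.

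We also use semialgebraic selection and Puiseux expansions [28].

### B. Local Optima Attract Gradient Flow

**Lemma 2.** Let $m\ge2$ and $w^*\in\mathrm{Loc}(S)$. For every neighborhood of $w^*$, there is a nonempty open set of initial weights from which the limit of gradient flow lies in that neighborhood.

*Proof.* Put $D=d+1$, $\theta^*=w^*/\|w^*\|$, $\gamma_k(\theta)=y^k\mathcal N(x^k,\theta)$ and $\gamma^*=\min_k\gamma_k(\theta^*)>0$. By homogeneity, $\min_k\gamma_k\le\gamma^*$ on a neighborhood $\mathcal O$ of $\theta^*$ in the unit sphere. Let $P_\theta$ be the projection orthogonal to $\theta$.

*A gradient inequality.* There are $c_1>0$ and $\vartheta\in[\frac12,1)$ such that, for all small $t>0$,
$$\Big\|P_\theta\sum_kp_kg_k\Big\|\ge c_1t^\vartheta\tag{4}$$
whenever $\|\theta\|=1$, $g_k\in\partial\gamma_k(\theta)$, and $p$ is a probability vector supported on $\{k:t/2\le\gamma^*-\gamma_k(\theta)\le t\}$.

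Indeed, these triples $(\theta,g,p)$ form a semialgebraic family of compact sets. If the sets are empty for small $t$, there is nothing to prove. Otherwise, select a semialgebraic curve of minimizers of the left side of (4). For small $t$ it is smooth and $p$ has constant support. For $k$ in that support, the derivative of $\gamma^*-\gamma_k(\theta(t))$ tends to a limit in $[\frac12,1]$. By Fact 5, the minimum is at least $1/(3\|\dot\theta(t)\|)$ for almost all small $t$, and hence for all small $t$ by continuity. A bounded semialgebraic curve satisfies $\|\dot\theta(t)\|=O(t^{-\vartheta})$ for some $\vartheta<1$. This proves (4).

*Length of the trajectory.* Start the flow near a large multiple of $\theta^*$. Put
$$\theta=w/\|w\|,\qquad\tilde\gamma=-\|w\|^{-D}\ln\mathcal L,\qquad\Delta=\gamma^*-\tilde\gamma.$$
Since $\tilde\gamma<\min_k\gamma_k(\theta)\le\tilde\gamma+\|w\|^{-D}\ln m$, the gap $\Delta$ is initially small, and it is positive while $\theta\in\mathcal O$. Use $u=\ln\|w\|$ as time and write a prime for $d/du$. Lemma 5.1 of [4] states that $u$ increases along the flow and that $(\ln\tilde\gamma)'\ge D\|\theta'\|^2$. Hence $-\Delta'\ge c_2\|\theta'\|^2$. By homogeneity,
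$$\theta'=\frac{P_\theta\sum_kp_kg_k}{D\sum_kp_k\gamma_k(\theta)},\qquad p_k=\exp\big(-\|w\|^D(\gamma_k(\theta)-\tilde\gamma)\big),$$
for some $g_k\in\partial\gamma_k(\theta)$, and $\sum_kp_k=1$.

Suppose that $\Delta\ge e^{-u}$. Every $k$ has $\gamma^*-\gamma_k\le\Delta$, and those with $\gamma^*-\gamma_k<\Delta/2$ have $p_k\le e^{-1/(2\Delta)}$. So (4), with $t=\Delta$, gives $\|\theta'\|\ge c_3\Delta^\vartheta$. Therefore $\|\theta'\|\le-C_1(\Delta^{1-\vartheta})'$.

If instead $\Delta<e^{-u}$, then
$$\|\theta'\|\le\|\theta'\|^2\Delta^{-1/2}+\Delta^{1/2}\le-C_2(\Delta^{1/2})'+e^{-u/2}.$$

Until it leaves $\mathcal O$, the curve $\theta$ thus has length $O(\Delta_0^{1-\vartheta}+\|w_0\|^{-1/2})$, where the subscript denotes initial values. This can be made arbitrarily small on an open set of initial weights. Then $\theta$ stays as close to $\theta^*$ as we wish, and Fact 1 completes the proof. ∎

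### C. Theorem 1: Free Memory at the Global Optimum

Let
$$x_1=(1,\epsilon,0,0),\quad x_2=(1,-\epsilon,0,0),\quad x_3=(-1,0,\epsilon,\eta),\quad x_4=(-1,0,-\epsilon,\eta),$$
with labels $y_1=y_4=1$ and $y_2=y_3=-1$. We choose $\epsilon>0$ small in terms of $d$, and then $\eta>0$ small. The four points form a basis of $\mathbb R^4$.

Divide them into groups $I=\{1,2\}$ and $J=\{3,4\}$. For use in Theorem 2, Steps 1–3 also cover the three-point set with $J=\{3\}$. Let $p\in\{1,2\}$ be the number of groups that are pairs. For a group $G$, let $\Pi_G$ be the span of its points, and let $(x_k^*)_{k\in G}$ be the dual basis within $\Pi_G$. Define
$$\psi_G(q)=\sum_{k\in G}\rho(q\cdot x_k)\,x_k^*.$$

**Step 1: a dual certificate.** We claim that
$$\|\psi_I(q)\|+\|\psi_J(q)\|\le\|q\|\qquad\text{for all }q.\tag{5}$$

The projection of $q$ onto $\Pi_G$ is $\sum_{k\in G}(q\cdot x_k)x_k^*$. The two points of a pair form an acute angle, so their dual vectors have negative inner product. If the two coefficients have opposite signs, deleting the negative one therefore cannot increase the norm. In the other cases $\psi_G(q)$ is the projection itself or zero. Hence $\|\psi_G(q)\|\le\|q\|$.

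It remains to treat unit vectors $q$ with $\max_{k\in G}q\cdot x_k\ge0$ for both groups. First let $\eta=0$. Then $x^*_{1,2}=(\frac12,\pm\frac1{2\epsilon},0,0)$, and when $J$ is a pair, $x^*_{3,4}=(-\frac12,0,\pm\frac1{2\epsilon},0)$. Every subset of the dual vectors of one group has a sum of norm at most $\nu=\sqrt{1+\epsilon^2}/(2\epsilon)$. By convexity, $\|\psi_G(q)\|\le\nu\max_{k\in G}q\cdot x_k$. The left side of (5) is therefore at most
$$\nu\epsilon(|q_2|+|q_3|)\le\sqrt{(1+\epsilon^2)/2}<1.$$
By compactness, this strict inequality persists for small $\eta$, which proves (5). The same formulas show that
$$x_k^*\cdot x_{k'}<0\quad\text{when }k,k'\text{ lie in different groups.}\tag{6}$$

**Step 2: a family of global optima.** The function
$$\xi\mapsto\epsilon^{-1}\big[\rho(\epsilon\xi_1+\xi_2)+\rho(-\epsilon\xi_1-\xi_3)\big]-\big[\rho(\xi_1)+\rho(-\xi_1)\big]\tag{7}$$
has margin one on all four points. For the three-point set, omit its second term. Thus (1) is feasible. Fix a global optimum $w$ of width $20$. By Fact 4, padding it with zeros gives a global optimum at every larger width. Additional input coordinates on which $T$ vanishes do not change the optimal value.

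Let $z_k=A^{(1)}\rho(A^{(0)}x_k)$. Let $F$ map second-layer preactivations to the output. It is continuous and positively homogeneous, and $y_kF(z_k)\ge1$. Write the linear map $\Pi_G\to\mathbb R^\Omega$ that sends $x_k$ to $z_k$ in polar form $O_GC_G$, with $O_G$ an isometry and $C_G$ positive semidefinite on $\Pi_G$.

Let $q_i$ be the rows of $A^{(0)}$ and $v_i$ the columns of $A^{(1)}$. By (5),
$$\sum_G\operatorname{tr}C_G=\sum_G\sum_{k\in G}\langle O_Gx_k^*,z_k\rangle=\sum_i\Big\langle v_i,\sum_GO_G\psi_G(q_i)\Big\rangle\le\|A^{(0)}\|\,\|A^{(1)}\|.\tag{8}$$

Call a decomposition $C_G=\sum qq^\top$ *admissible* if each $q$ is a nonnegative combination of $(x_k^*)_{k\in G}$. Suppose that both groups have admissible decompositions, with at most $\Omega$ terms in total. Replace the first hidden layer by neurons with incoming weights $q$ and outgoing weights $O_Gq$, padded with zero neurons.

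By (6), the neurons of one group are inactive on the other group. The second-layer preactivation at $x_k$, for $k\in G$, is therefore still $O_GC_Gx_k=z_k$. The two new matrices have total squared norm $2\sum_G\operatorname{tr}C_G$, which by (8) is no larger than before. Hence **every such replacement lies in $\mathrm{Glob}(T)$**.

**Step 3: there is room to vary.** Let $G=\{k,k'\}$ be a pair. Let $\alpha\le2\epsilon$ be the angle between $x_k$ and $x_{k'}$, and let $\phi$ be the angle between $z_k$ and $z_{k'}$. These vectors are nonzero, and $\phi>0$, because $F$ has opposite signs on them. We show that $\phi<\pi-\alpha$.

Realize the two brackets of (7) by disjoint subnetworks, each with one neuron per layer after the first. Rescale the layers of each subnetwork to have equal norms. Optimality of $w$ gives
$$\frac{\|w\|^2}{d+1}\le\Big(\frac{p\sqrt{1+\epsilon^2}}\epsilon\Big)^{2/(d+1)}+2^{2/(d+1)}.$$
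By the arithmetic–geometric mean inequality, as $\epsilon\to0$,
$$\prod_l\|A^{(l)}\|\le\frac{p+o(1)}\epsilon.\tag{9}$$

Put $\Lambda=\prod_{l\ge2}\|A^{(l)}\|$. Then $F$ is $\Lambda$-Lipschitz and $|F(z)|\le\Lambda\|\rho(z)\|$. Every pair satisfies
$$\Lambda\|z_k-z_{k'}\|\ge2,\qquad\operatorname{tr}C_G\ge\frac{\|z_k-z_{k'}\|}{2\epsilon}.$$

Suppose that some pair has $\phi\ge\pi-\alpha$, and write $\hat z=z/\|z\|$. Then $\|\hat z_k+\hat z_{k'}\|\le2\epsilon$, so
$$\|\rho(\hat z_k)\|+\|\rho(\hat z_{k'})\|\le\|\rho(\hat z_k)\|+\|\rho(-\hat z_k)\|+2\epsilon\le\sqrt2+2\epsilon.$$
Since $\Lambda\|z_k\|\ge1/\|\rho(\hat z_k)\|$, and likewise for $k'$, we obtain
$$\Lambda\|z_k-z_{k'}\|\ge\Lambda(\|z_k\|+\|z_{k'}\|)\cos\epsilon\ge\frac{4\cos\epsilon}{\sqrt2+2\epsilon}=2\sqrt2-o(1).$$
Now (8) gives $\prod_l\|A^{(l)}\|\ge(p-1+\sqrt2-o(1))/\epsilon$. For small $\epsilon$ this contradicts (9).

Thus $0<\phi<\pi-\alpha$, and $C_G$ is positive definite. Its determinant is the ratio of the areas spanned by $z_k,z_{k'}$ and by $x_k,x_{k'}$. The Cayley–Hamilton theorem gives
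$$(\operatorname{tr}C_G)\,x_k^\top C_Gx_{k'}=z_k\cdot z_{k'}+(\det C_G)\,x_k\cdot x_{k'}=\|z_k\|\|z_{k'}\|\frac{\sin(\phi+\alpha)}{\sin\alpha}>0.$$

Order the pairs as $(k,k')=(1,2)$ and $(3,4)$. Define
$$q_G(\theta)=x_k^*+\theta x_{k'}^*,\qquad\kappa_G=\frac{x_k^\top C_Gx_{k'}}{x_k^\top C_Gx_k}>0.$$
The vector $O_Gq_G(\kappa_G)$ is a positive multiple of $O_GC_Gx_k=z_k$. By continuity there is a strictly increasing affine map $\theta_G:[-1,1]\to(0,\kappa_G)$ such that
$$y_k\,F\big(O_Gq_G(\theta_G(t))\big)>0\qquad\text{for all }t\in[-1,1].\tag{10}$$

Every symmetric $C'$ close to $C_G$ has an admissible decomposition with two terms. One is $q'=C'x_k/(x_k^\top C'x_k)^{1/2}$. The other is a positive multiple of $x_{k'}^*$, because $C'-q'q'^\top$ is positive semidefinite with kernel spanned by $x_k$. Call these the *completing neurons*.

Consider an input whose projection onto $\Pi_G$ is $\theta_G(t)x_k-x_{k'}$. Its inner product with $q_G(\theta)$ is $\theta_G(t)-\theta$, and its inner product with $x_{k'}^*$ is $-1$. The vector $q'$ is a positive multiple of $q_G(\theta)$ with $\theta$ close to $\kappa_G$. So both completing neurons are inactive on all such inputs when $C'$ is close enough to $C_G$.

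**Step 4: storing the labels.** Let $\iota(t)$ be the unique point whose projections onto $\Pi_I$ and $\Pi_J$ are $\theta_I(t)x_1-x_2$ and $\theta_J(t)x_3-x_4$. This map is affine and injective.

Sort the first coordinates of the data as $t_1<\dots<t_N$, and put $t_0=-1$. Assign sample $j$ to group $G(j)=I$ if $y^j=1$, and to $G(j)=J$ otherwise. For small $\tau>0$, give it the neuron
$$\tau^{(N+1-j)/2}\,\bar q_j,\qquad\bar q_j=q_{G(j)}\big(\theta_{G(j)}(t_{j-1})\big).$$
Subtract the corresponding rank-one terms from $C_I$ and $C_J$, and represent the remainders by completing neurons. This uses $N+4$ neurons and, by Step 2, gives a member of $\mathrm{Glob}(T)$.

At $\iota(t_j)$, only the neurons of samples $1,\dots,j$ are active. As $\tau\to0$, the second-layer preactivation there is
$$\tau^{N+1-j}\Big[\big(\theta_{G(j)}(t_j)-\theta_{G(j)}(t_{j-1})\big)\,O_{G(j)}\bar q_j+O(\tau)\Big].$$
By (10), the output has sign $y^j$ for every $j$ once $\tau$ is small. For large $\lambda$, all $N$ margins exceed one. Part 2 follows, part 1 follows from (3), and part 3 follows from Lemma 2. ∎

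### D. Theorem 3(a): The Upper Bound

Fix $s$ inputs, and let $X$ be the matrix having them as rows. By Lemma 1, a KKT point supported on them has $A^{(0)}=BX$ for some $B$, and all its weight matrices have rank at most $s$. Let $\mathcal H_X$ be the class of all networks with these two properties.

Factor each middle matrix into an $\Omega\times s$ and an $s\times\Omega$ matrix. This describes $\mathcal H_X$ with $P=2ns$ parameters, some of them unused. Fix $M\ge2ds$ inputs. Once the signs in earlier layers are fixed, the at most $M\Omega$ preactivations of the next layer are polynomials of degree at most $2d$ in the parameters. Apply Fact 2 to the $d+1$ layers in turn. The number of output sign vectors is at most
$$(8eM/s)^{P(d+1)}\le(8eM/s)^{4nsd}.\tag{11}$$
If the inputs are shattered, then $M/s\le4nd\log_2(8eM/s)$. Since $d\le n$, this gives $M\le Cnsd\ln(2n)$.

For the risk bound we may assume $m\ge4nsd$, since it is trivial otherwise. Fix $s$ sample indices and condition on those samples. The class $\mathcal H_X$ is then fixed, and a KKT point supported on those indices has positive margin on the other $m-s$ independent samples. By Fact 3 and (11), the probability that some such point has risk greater than $\varepsilon$ is at most $2(16em)^{4nsd}2^{-\varepsilon m/4}$. Choose $\varepsilon$ to make this $\delta m^{-s-1}$. A union bound over the at most $m^s$ index sets, and over $s\le m$, finishes the proof. ∎

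### E. Theorem 2: The Boundary

**Three support vectors.** Use Appendix C with $J=\{3\}$. The decomposition of $C_J$ consists of one neuron. On an input with projection $ax_3$ onto $\Pi_J$, where $a>0$, this neuron contributes $az_3$.

Let $N=\Omega-3$ and $t_j=j/N$. Choose inputs $\xi_1,\dots,\xi_N$ whose projections onto $\Pi_I$ and $\Pi_J$ are $\theta_I(t_j)x_1-x_2$ and $\tau^{N+3/2-j}x_3$. Given a labeling, include the neuron of Step 4 only for the positive samples, and complete $C_I$. This uses at most $\Omega$ neurons.

If $y^j=1$, then neuron $j$ dominates at $\xi_j$ as $\tau\to0$, and the output is positive. If $y^j=-1$, the earlier neurons contribute $O(\tau^{N+2-j})$. The term in $z_3$ then dominates, and the output is negative. One small $\tau$ serves all $2^N$ labelings. Hence $V_{\rm Glob}(3,\Omega,d)\ge\Omega-3$.

**One hidden layer.** Consider a neuron with incoming weight $q$ and outgoing weight $a$. Let $\Pi$ be the projection orthogonal to those support vectors on which $q$ vanishes. By (2),
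$$q=\Pi q=a\,\Pi\sum_{k:\,q\cdot x^k>0}\alpha_ky^kx^k.$$
Within one network, the ray of $q$ is therefore determined by the sign of $a$ and the signs of $q$ on the support vectors. Merging neurons on the same ray gives a network in $\mathcal H_X$ of width at most $2\cdot3^s$. The bound $C^s$ follows from (11).

**Two support vectors.** Let $T$ have inputs $x^1,x^2$, repeating the point if there is only one. Put
$$u^l(x)=\big(h^l(x^1)\cdot h^l(x),\ h^l(x^2)\cdot h^l(x)\big)\in\mathbb R^2.$$
By Lemma 1, the output is linear in $u^d(x)$, and neuron $i$ of layer $l$ has preactivation $b_i\cdot u^{l-1}(x)$ for some $b_i\in\mathbb R^2$. Let $K$ be the Gram matrix of $h^{l-1}(x^1),h^{l-1}(x^2)$. Its rows are nonzero by feasibility. Then $u^l=\Phi(u^{l-1})$, where
$$\Phi(u)=\sum_i\rho(Kb_i)\,\rho(b_i\cdot u).$$
If $(Kb_i)_k<0$, then $(b_i)_k=0$ by Lemma 1. So each $b_i$ either lies on one of four fixed lines or satisfies $Kb_i>0$ coordinatewise.

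Fix $\ell\in\mathbb R^2$ and restrict $\ell\cdot\Phi$ to a line $u=(t,\pm1)$. A neuron with $Kb_i>0$ can create a kink only where $b_i$ is parallel to $b(t)=(1,\mp t)$. That kink is convex or concave according to the sign of $\ell^\top Kb_i$. This equals the sign of $(\ell^\top Kb(t))(Kb(t))_1$, a polynomial in $t$ of degree at most two. The other neurons create at most four kinks. Hence the restriction is convex or concave on each of at most seven intervals.

By homogeneity, the sign of $\ell\cdot\Phi(u)$ is determined by the signs of at most $C_0$ linear forms in $u$, for a universal $C_0$. By induction, the sign of the output is determined by the signs of $C_0^d$ linear forms in $u^0(x)$. The map $u^0$ depends only on $T$. Linear forms on the plane realize at most $4M+1$ sign vectors on $M$ points. Shattering therefore requires $2^M\le(4M+1)^{C_0^d}$, which gives $M\le C^d$. ∎

In the last two cases, the sign-vector counts can replace (11) in Appendix D. This gives risk bounds independent of the width.

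### F. Theorem 3(b): A Program Inside a Local Optimum

Put $r=\lfloor s/2\rfloor\ge32$ and $\omega=\lfloor\Omega/2\rfloor$. The input dimension is $r$, and $\mathbf 1$ denotes the all-ones vector.

**Step 1: the support vectors.** Let $\theta=1/(r-\frac12)$ and $\beta=\theta(2-r\theta)$, so that $r\beta=1-(2r-1)^{-2}$. For $1\le j,k\le r$ define
$$v_0=\sqrt\beta\,\mathbf 1,\qquad v_j=e_j-\theta\mathbf 1,\qquad o_k=\mathbf 1-\tfrac12e_k,\qquad p_j=v_j+\frac{2\theta}{r-1}\sum_{k\ne j}o_k.$$
Direct computation gives the following, for $1\le i,j,k\le r$.

- $\sum_{j=0}^rv_jv_j^\top=I$. Also $\|v_j\|^2=1-\beta$, and $v_i\cdot v_j=-\beta$ for $i\ne j$.
- $v_j\cdot o_k=0$ for $j\ne k$, and $v_k\cdot o_k=-\frac12$. Hence $v_j\cdot p_j=1-\beta$, and $v_i\cdot p_j<0$ for $i\ne j$.
- All coordinates of $o_k$ and $p_j$ are positive.
- $\theta\sum_ko_k=\mathbf 1$, $\ \mathbf 1\cdot p_j=3-r\theta\in(1,2)$, and $\sum_jp_j=(3-r\theta)\mathbf 1$.

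For $U=(u_0,\dots,u_r)$ put $F_U(x)=\sum_{j\ge1}\rho(u_j\cdot x)-\rho(u_0\cdot x)$. Let $u_j^*=\|v_j\|v_j$ and $F=F_{U^*}$, so that
$$F(x)=\sqrt{1-\beta}\sum_{j=1}^r\rho(x_j-\theta\,\mathbf 1\cdot x)-\beta\sqrt r\,\rho(\mathbf 1\cdot x).\tag{12}$$
Then $F(o_k)<0$, and $F(p_j)\ge(1-1/r)^{3/2}-2/\sqrt r>0$. Let $T$ consist of the $2r\le s$ samples $(p_j/F(p_j),+1)$ and $(o_k/|F(o_k)|,-1)$.

Call a vector *positive* if its inner product with every input of $T$ is positive. Such vectors form an open cone containing each $e_i$. Call a matrix $Q$ with $r$ columns and at most $\Omega$ rows a *positive frame* if $Q^\top Q=I$ and all its rows are positive. Write $\Phi_Q(x)=Q^\top\rho(Qx)$.

**Lemma 3.** For any positive frames $Q_1,\dots,Q_{d-1}$, some member of $\mathrm{Loc}(T)$ computes $F\circ\Phi_{Q_{d-1}}\circ\dots\circ\Phi_{Q_1}$.

*Proof.* Replacing a row $q$ by two rows $q/\sqrt2$ changes neither $Q^\top Q$ nor $\Phi_Q$. So assume that each frame has $\Omega$ rows. For now, give the last hidden layer $r+1$ neurons. Let $W$ have rows $v_0,\dots,v_r$, and define $w^*$ by
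$$A^{(0)}=Q_1,\quad A^{(l)}=Q_{l+1}Q_l^\top\ (1\le l\le d-2),\quad A^{(d-1)}=WQ_{d-1}^\top,$$
$$A^{(d)}=(-\|v_0\|,\|v_1\|,\dots,\|v_r\|).$$
This network computes the stated function and has margin one on $T$.

Let $w$ be feasible and close to $w^*$, with output weights $a_j$. Its first $d-1$ hidden layers are fully active on $T$. On $T$ it therefore equals $F_U$, where $u_j$ is $|a_j|$ times row $j$ of $M=A^{(d-1)}\cdots A^{(0)}$.

Let $B_l$ be the restriction of $A^{(l)}$ to the $r$-dimensional image of the preceding product, with $B_0=A^{(0)}$. Then $\|A^{(l)}\|^2\ge r+\ln\det B_l^\top B_l$, and these determinants multiply to $\det M^\top M$. With $t_j=\ln a_j^2$, we obtain
$$\|w\|^2\ge dr+H(U,t),\qquad H(U,t)=\ln\det\Big(\sum_je^{-t_j}u_ju_j^\top\Big)+\sum_je^{t_j},$$
with equality at $w^*$. By the Cauchy–Binet formula, $H$ is convex in $t$. At $(U^*,t^*)$, its $t$-gradient vanishes and its $u_j$-gradient is $2v_j/\|v_j\|$. In particular, $H(U^*,t)\ge H(U^*,t^*)$.

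Put $E_j=u_j-u_j^*$. For small $E$, feasibility says that
$$\xi_j:=(E_j-E_0)\cdot p_j\ge0,\qquad\zeta_k:=E_0\cdot o_k-\sum_{j\ne k}\rho(E_j\cdot o_k)\ge0,$$
where $j,k$ range over $1,\dots,r$. Summing the second relation gives
$$E_0\cdot\mathbf 1=\theta\sum_k\zeta_k+\theta\sum_{j\ne k}\rho(E_j\cdot o_k)\ge0.$$
Use the definition of $p_j$, together with $\rho(a)-\kappa a\ge\kappa|a|$ for $\kappa=2/(r-1)$. This gives
$$\begin{aligned}\sum_{j\ge1}E_j\cdot v_j&=\sum_j\xi_j+(3-r\theta)\,E_0\cdot\mathbf 1-\theta\kappa\sum_{j\ne k}E_j\cdot o_k\\&\ge\sum_j\xi_j+\theta\sum_k\zeta_k+\theta\kappa\sum_{j\ne k}|E_j\cdot o_k|.\end{aligned}$$
The right side is at least a constant times $\|E\|$. Indeed, it controls $E_0$ on the basis $(o_k)$, and then $E_j$ on the basis $\{p_j\}\cup\{o_k:k\ne j\}$. Since also $E_0\cdot v_0\ge0$, we have $\langle\nabla_UH(U^*,t^*),E\rangle\ge c_1\|E\|$. As $H$ is continuously differentiable, $H(U,t)\ge H(U^*,t)$ for $w$ close enough to $w^*$. Thus $\|w\|\ge\|w^*\|$.

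Finally, reach width $\Omega$ by splitting neuron $0$ of the last layer into equal balanced copies. Under small perturbations, these copies stay active on $T$ and keep negative output weights. Merging them into one neuron with equal incoming and outgoing norms is continuous, preserves the outputs on $T$, and does not increase the norm. So local optimality is preserved. ∎

**Step 2: operations performed by positive frames.** Write $x=(c,u)\in\mathbb R^{r-5}\times\mathbb R^5$. By (12),
$$F(e_1)>0,\qquad F(\mathbf 1,0)=(r-5)\,\theta\,\big[\tfrac92\sqrt{1-\beta}-(2-r\theta)\sqrt r\big]<0.$$
The zero set of $F(\cdot,0)$ is a finite union of polyhedral cones that disconnects the open orthant. It therefore contains a relatively open piece of a linear hyperplane inside that orthant.

Consequently, any finite set of *addresses* $\chi\in\mathbb R^{r-7}$ can be mapped to points $c(\chi)=c_0+Z\chi$ with positive coordinates and $F(c(\chi),0)=0$, where $c_0$ and the columns of $Z$ are linearly independent. Every affine function of $\chi$ is then a linear function of $c(\chi)$. Fix such a finite set.

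A *move* is a map
$$u\mapsto u+\sum_j\pi_j\,\rho\big(b_j(\chi)-\pi_j\cdot u\big)\tag{13}$$
with at most $\omega+5$ terms, where the $b_j$ are affine, $\sum_j\pi_j\pi_j^\top=I_5$, and each $(0,\pi_j)$ is positive.

Each move is carried out to first order by a positive frame. Let $P$ have rows $\pi_j$, write $b(\chi)=Bc(\chi)$, and put
$$Q=\exp\left(\varepsilon\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix}\right)\begin{pmatrix}I&0\\0&P\end{pmatrix}.$$
For small $\varepsilon$, this is a positive frame with at most $r+\omega\le\Omega$ rows. If $x=(c(\chi),\varepsilon u)+o(\varepsilon)$, then the first $r-5$ entries of $Qx$ are positive, and the rest equal $\varepsilon(Pu-b(\chi))+o(\varepsilon)$. Since $\Phi_Q(x)=x+Q^\top\rho(-Qx)$, we get
$$\Phi_Q(x)=(c(\chi),\varepsilon u')+o(\varepsilon),$$
where $u'$ is the image of $u$ under (13).

The result can be read from the sign of $F$. At $(c(\chi),\varepsilon u)$, the last five terms of the sum in (12) vanish for small $\varepsilon$. The other terms of the sum are nonincreasing functions of $\mathbf 1\cdot u$, and the final term is strictly decreasing and affine in it. So, if $\mathbf 1\cdot u\ne0$ and $\varepsilon$ is small,
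$$\operatorname{sign}F\big((c(\chi),\varepsilon u)+o(\varepsilon)\big)=-\operatorname{sign}(\mathbf 1\cdot u).\tag{14}$$

**Step 3: simulating a program.** An *instruction* updates a state $z\in\mathbb R^2$ by
$$z\leftarrow\sum_{j=1}^{\omega}g_j\,\rho\big(a_j\cdot z+\ell_j(\chi)\big),$$
with arbitrary $g_j,a_j\in\mathbb R^2$ and affine $\ell_j$. We simulate it by two moves.

Taking the $\pi_j$ to be the standard basis and the $b_j$ constant gives the move $u\mapsto\max(u,b)$. As there are finitely many addresses, this move can *reset* any chosen coordinates to large constants while leaving the others unchanged.

Split $\mathbb R^5=\mathbb R\times\mathbb R^2\times\mathbb R^2$. Suppose that $u=u^0+\sigma(0,z,0)$, where $u^0$ and $\sigma>0$ do not depend on $\chi$. For small $\tau>0$ take
$$\pi_j=\tau(1,-\tau a_j,\tau g_j),\qquad b_j=\pi_j\cdot u^0+\tau^2\sigma\ell_j.$$
Complete these vectors with the five rows of $(I-\sum_j\pi_j\pi_j^\top)^{1/2}$, giving those rows constants $b_j$ so negative that they contribute nothing. Every direction is close to a standard basis vector, so this is a move.

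We have $b_j-\pi_j\cdot u=\tau^2\sigma(a_j\cdot z+\ell_j)$. The last block of $u$ therefore increases by $\tau^4\sigma$ times the new state. Now reset the first three coordinates. This restores the assumed form, with the two blocks exchanged.

A program starting from $z=0$ is thus simulated from a constant initial $u$. Translating all states $u$ by one constant vector only changes the $b_j$ by constants, so we may arrange that the final $u^0$ is zero. One additional reset at the beginning lets the simulation start from any vector with sufficiently negative coordinates. Unused layers are filled with moves that do nothing.

**Step 4: the program.** Let $L=\lfloor d/4\rfloor-1\ge1$ and $b=\lfloor\log_2(\omega/8)\rfloor\ge2$. Use the addresses $\chi=(i,i^2,t,e_a)$, where $e_a\in\mathbb R^{r-10}$ and the integers $i,t,a$ satisfy
$$1\le i\le(\omega-1)L,\qquad0\le t<Lb,\qquad1\le a\le r-10.$$
Their number is $N=(r-10)(\omega-1)L^2b$, and $c\,nsd\ln\Omega\le N\le nsd\ln\Omega$.

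Given a labeling, let $\Theta_{i,a}\in[0,1)$ have $Lb$ binary digits, with digit $t+1$ equal to one exactly when address $(i,t,a)$ has label $+1$. The program has three parts.

*Lookup.* For each $i'$, the unit $\rho\big(\Theta_{i',\cdot}\cdot e_a-(i-i')^2\big)$ has an argument that is affine in $\chi$. It equals $\Theta_{i,a}$ if $i'=i$, and zero otherwise. One instruction keeps $z_1\ge0$ and adds $\omega-1$ of these units to it. After $L$ instructions, $z=(\Theta_{i,a},0)$.

*Extraction.* For an integer $0\le j<b$ and $v\in[0,1)$, let $\varphi(j+v)$ be binary digit $j+1$ of $v$. Let $\varphi=0$ outside $[0,b)$. For $l=0,\dots,L-1$, apply
$$(z_1,z_2)\leftarrow\big(2^bz_1-\lfloor2^bz_1\rfloor,\ \ z_2+\varphi(z_1+t-lb)\big).$$
The two step functions have at most $2^b$ and $2^{b+1}$ jumps in the relevant ranges. On a finite set, each jump is a difference of two ReLU units. So $6\cdot2^b+2\le\omega$ units suffice. At the end, $z_2$ is digit $t+1$ of $\Theta_{i,a}$.

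*Output.* Set $z\leftarrow(\frac12-z_2,0)$.

The simulation uses $2(2L+1)+1\le d-1$ moves. Choose one initial vector $u_{\rm in}$ and one small $\varepsilon$ for all $2^N$ labelings. By Lemma 3 and (14), $\mathrm{Loc}(T)$ shatters the $N$ points $(c(\chi),\varepsilon u_{\rm in})$. This proves the bound on $V_{\rm Loc}$.

**Step 5: the distribution.** Rescale the $N$ points so that all $2^N$ networks have outputs of absolute value at least two on them. Give each point label $+1$ and mass $1/(2m)$. Spread the remaining mass, which is at least $\frac12$, uniformly over $T$.

The sample misses some point of $T$ with probability at most $se^{-m/(2s)}$. By a Chernoff bound, more than $3N/4$ samples fall outside $T$ with probability at most $e^{-N/24}$. In the stated range, these probabilities sum to less than $0.01$.

Outside these events, choose the network that is positive on those of the $N$ points that appear in $S$ and negative on the rest. It lies in $\mathrm{Loc}(S)$, only the points of $T$ have margin one, and its risk is at least $N/(8m)$. The strict inequalities at the $N$ points persist for nearby weights. Every nearby KKT point therefore also has at most $s$ support vectors and risk at least $N/(8m)$. Lemma 2 gives the statement about gradient flow. ∎
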